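\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setto}{\rightrightarrows}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Generic Convergence to Cycles for Algorithms\\ Based on Unions of Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global behaviour of iterations which apply, at each step, one of finitely many Lipschitz maps on $\R^k$. Suppose that the choice of map changes only where finitely many H\"older continuous functions meet adjustable thresholds. We prove that, for almost all thresholds, every bounded orbit which contracts on average converges linearly to a cycle. If the maps are contractions, then finitely many cycles attract all orbits, except for a closed set of thresholds of Hausdorff codimension at least one. The maps need not be smooth or injective, and no entropy hypothesis is made. The same method applies to iterative hard thresholding for least squares when the number of measurements exceeds the sparsity level: for each step size $\gamma$, and almost all data whose Lipschitz constant $L$ satisfies $\gamma<2/L$, the algorithm converges to a cycle from every initial point. These results are global counterparts of a local theorem of Tam~(2018).
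\end{abstract}

\section{Preliminaries}

We work in $X=\R^k$ with the Euclidean norm. Closed balls are written $\B(x;\delta)$, the distance to the empty set is $+\infty$, and $\N=\{0,1,\dots\}$. A \emph{contraction} is a map with Lipschitz constant less than one.

Let $I$ be a finite set and let $T_i:X\to X$, for $i\in I$, be Lipschitz maps, called the \emph{pieces}. Let $\phi:X\setto I$ be an \emph{active selector}, that is, a map with nonempty values and closed graph. These data define the operator
\begin{equation}\label{eq:T}
  T(x):=\{T_i(x):i\in\phi(x)\}.
\end{equation}
Tam \cite{Tam} introduced this framework, with paracontracting pieces, to model splitting algorithms for problems with combinatorial constraints. Extending work of Bauschke and Noll \cite{BauNoll}, he showed that the iteration $x_{n+1}\in T(x_n)$ converges when started near a \emph{strong fixed point}, meaning a point with $T(x^*)=\{x^*\}$. We ask what happens when it is started anywhere. Since $T$ may have no fixed point even when every piece is a contraction, the answer has to allow for cycles.

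\begin{definition}[Orbits and strong cycles]
An \emph{orbit} is a sequence $(x_n,i_n)_{n\in\N}$ with $i_n\in\phi(x_n)$ and $x_{n+1}=T_{i_n}(x_n)$ for all $n$. A \emph{strong cycle} is a periodic orbit $(z_n,j_n)_{n\in\N}$ with $\phi(z_n)=\{j_n\}$ for all $n$. The orbit \emph{converges} to this cycle if $\|x_n-z_n\|\to0$. It converges \emph{linearly} if $\|x_n-z_n\|=O(\theta^n)$ for some $\theta\in(0,1)$.
\end{definition}

A strong cycle of period one is a strong fixed point. The \emph{switching set} of $\phi$ is
$$\Delta:=\{x\in X:\phi(x)\text{ has at least two elements}\}.$$
The sets $\{x:i\in\phi(x)\}$ are closed and cover $X$. Hence $\Delta$ is closed and, because balls are connected,
\begin{equation}\label{eq:constant}
  \phi\text{ is single-valued and constant on every ball which does not meet }\Delta.
\end{equation}
In particular, the indices of an orbit which converges to a strong cycle are eventually periodic.

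For a word $u=u_0\dots u_{m-1}\in I^m$, we write $T_u:=T_{u_{m-1}}\circ\dots\circ T_{u_0}$. For a sequence $w$, we write $w|m$ for the word $w_0\dots w_{m-1}$. The orbits covered by our main result are the following.

\begin{definition}[Contraction on average]\label{def:average}
An orbit $(x_n,i_n)_{n\in\N}$ \emph{contracts on average} if there are an integer $\ell\geq1$, a radius $\rho>0$ and a bounded real sequence $(\chi_j)_{j\in\N}$ such that $T_{i_{j\ell}\dots i_{j\ell+\ell-1}}$ is $\exp(\chi_j)$-Lipschitz on $\B(x_{j\ell};\rho)$ for every $j$, and
$$\liminf_{N\to\infty}\frac1N\sum_{j<N}\chi_j<0.$$
\end{definition}

If all pieces are contractions, then every orbit is bounded and contracts on average. If they are only nonexpansive, then an orbit contracts on average provided that, for some $\lambda<1$ and $\rho>0$, the map $T_{i_n}$ is $\lambda$-Lipschitz on $\B(x_n;\rho)$ for a set of $n$ of positive upper density.

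To speak of typical operators, we let \eqref{eq:T} depend on a parameter $p$ in an open set $P\subseteq\R^d$. A \emph{family} consists of Lipschitz pieces $T^p_i$ and active selectors $\phi_p$ such that each map $(x,p)\mapsto T_i^p(x)$ is continuous and $(x,p)\mapsto\phi_p(x)$ has closed graph in $X\times P\times I$. We denote the corresponding operators by $T^p$ and their switching sets by $\Delta_p$. For a word $u$, a point $o\in X$ and numbers $R,\epsilon>0$, the set
$$H(u,o,R,\epsilon):=\left\{p\in P:\|T_u^p(o)\|\leq R\text{ and }\dist(T_u^p(o),\Delta_p)\leq\epsilon\right\}$$
is closed in $P$.

\begin{definition}[Transversal measures]\label{def:transversal}
A finite Borel measure $\nu$ on $P$ is \emph{transversal} if, for each $o\in X$ and $R>0$, there are $C,\alpha>0$ and $m_0\in\N$ such that
$$\nu\bigl(H(u,o,R,\epsilon)\bigr)\leq C\epsilon^\alpha$$
for all $\epsilon\in(0,1]$ and all words $u$ of length at least $m_0$.
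\end{definition}

This condition concerns one prescribed word at a time, so it can be checked without knowing which words the selector produces. We shall see that it is automatic when $p$ moves H\"older continuous thresholds.

Our main tool comes from information theory. Given a finite alphabet $I$, an \emph{ergodic measure} is a Borel probability measure on $I^\N$ which is invariant and ergodic for the left shift. We write $\mu[u]$ for the measure of the set of sequences which begin with $u$. The standard facts about such measures used below can be found in \cite{Shields}.

\begin{theorem}[A universal measure; cf.\ {\cite{Ryabko}}]\label{th:universal}
There is a positive function $\pi$ on the words over $I$, with $\sum_{u\in I^m}\pi(u)=1$ for every $m$, such that every ergodic measure $\mu$ satisfies
$$\limsup_{m\to\infty}\frac1m\log\frac{\mu[w|m]}{\pi(w|m)}\leq0\quad\text{for $\mu$-almost every }w.$$
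\end{theorem}
\begin{proof}
We recall the argument. Let $\pi_1,\pi_2,\dots$ list the laws of all finite-order Markov chains on $I$ with uniform initial distribution and positive rational transition probabilities, and put $\pi:=\sum_{j\geq1}2^{-j}\pi_j$. Let $\mu$ be ergodic with entropy $h$, and let $\delta>0$. The conditional entropy of a symbol given the $r$ preceding ones tends to $h$ as $r\to\infty$. Hence some $\pi_j$, of some order $r$, has transition probabilities $\pi_j(i\mid v)$ with
$$-\sum_{v\in I^r,\,i\in I}\mu[vi]\log\pi_j(i\mid v)<h+\delta.$$
By Birkhoff's theorem, $-\frac1m\log\pi_j(w|m)$ converges almost everywhere to the left-hand side. By the Shannon--McMillan--Breiman theorem, $-\frac1m\log\mu[w|m]\to h$ almost everywhere. As $\pi\geq2^{-j}\pi_j$, the limit superior is at most $\delta$ almost everywhere. Now let $\delta\to0$ along a sequence.
\end{proof}

\section{The Main Result: Generic convergence to cycles}

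For a fixed sequence of indices, transversality and the Borel--Cantelli lemma show that almost no parameter brings the iterates exponentially close to the switching set infinitely often. The difficulty is that the indices of an orbit themselves depend on the parameter. The next proposition overcomes this by providing a single exceptional set which serves all ergodic measures at once.

\begin{proposition}[The exceptional set]\label{prop:exceptional}
For every family there is a Borel set $E\subseteq P$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{it:null} $\nu(E)=0$ for every transversal measure $\nu$.
\item\label{it:avoid} Let $p\in P\setminus E$ and let $\mu$ be any ergodic measure on $I^\N$. Then $\mu$-almost every $w$ satisfies, for all $o\in\mathbb{Q}^k$ and all $R,\eta>0$,
\begin{equation}\label{eq:avoid}
  p\notin H(w|m,o,R,e^{-\eta m})\quad\text{for all sufficiently large }m.
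\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
By monotonicity, it is enough to consider the countably many triples $\tau=(o,R,\eta)$ with rational entries. For each of them, set
$$W_m^\tau(p):=\{u\in I^m:p\in H(u,o,R,e^{-\eta m})\},\qquad
  F_m^\tau(p):=\sum_{u\in W_m^\tau(p)}\pi(u),$$
where $\pi$ is given by Theorem~\ref{th:universal}. The functions $F_m^\tau$ are Borel. Define $P\setminus E$ to be the set of $p$ such that, for each $\tau$, there is a rational $\kappa>0$ with $F_m^\tau(p)\leq e^{-\kappa m}$ for all large $m$. Then $E$ is Borel.

\ref{it:null}:~Let $\nu$ be transversal and fix $\tau$. With $C,\alpha,m_0$ as in Definition~\ref{def:transversal}, we have, for $m\geq m_0$,
$$\int F_m^\tau\,d\nu=\sum_{u\in I^m}\pi(u)\,\nu\bigl(H(u,o,R,e^{-\eta m})\bigr)\leq Ce^{-\alpha\eta m}.$$
Thus $\sum_m e^{\alpha\eta m/2}F_m^\tau$ is integrable, and so it is finite $\nu$-almost everywhere. Taking the union of the resulting null sets over $\tau$ gives $\nu(E)=0$.

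\ref{it:avoid}:~Fix $p\notin E$, an ergodic measure $\mu$ and a triple $\tau$, and take $\kappa$ as in the definition of $E$. Let $V_m$ be the set of $u\in I^m$ with $\mu[u]\leq e^{\kappa m/2}\pi(u)$. For large $m$,
$$\sum_{u\in V_m\cap W_m^\tau(p)}\mu[u]\leq e^{\kappa m/2}F_m^\tau(p)\leq e^{-\kappa m/2}.$$
By the Borel--Cantelli lemma, almost every $w$ has $w|m\notin V_m\cap W_m^\tau(p)$ for all large $m$. By Theorem~\ref{th:universal}, almost every $w$ has $w|m\in V_m$ for all large $m$. Together, these give \eqref{eq:avoid}.
\end{proof}

From now on, $E$ denotes the set provided by Proposition~\ref{prop:exceptional}. Although that proposition speaks of almost every sequence, its consequence holds for every initial point and every way of breaking ties.

\begin{theorem}[Convergence to strong cycles]\label{th:main}
Consider any family, and let $p\in P\setminus E$. Then every bounded orbit of $T^p$ which contracts on average converges linearly to a strong cycle. In particular, this holds for almost every $p$ with respect to any transversal measure.
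\end{theorem}
\begin{proof}
We omit $p$ from the notation. Let $(x_n,i_n)_{n\in\N}$ be such an orbit, with $\ell$, $\rho$ and $(\chi_j)$ as in Definition~\ref{def:average}. By rounding the $\chi_j$ upwards to a sufficiently fine grid, we may suppose that they take finitely many values.

\emph{Step 1: a typical limit of the index sequence.}
Since the orbit is bounded, we can choose points $o_n$ from a finite subset of $\mathbb{Q}^k$ so that $\|x_n-o_n\|\leq\rho/2$. Put $\xi_n:=\chi_{n/\ell}$ when $\ell$ divides $n$. Otherwise let $\xi_n$ be a blank symbol, which counts as zero in sums. Then $a_n:=(i_n,o_n,\xi_n)$ defines a sequence $a$ over a finite alphabet.

Average the point masses at the first $N\ell$ shifts of $a$, and take a weak limit along a sequence of $N$ which realises the limit inferior in Definition~\ref{def:average}. The limit is a shift-invariant probability measure under which the third component has negative mean. It assigns measure zero to each word which occurs only finitely often in $a$. There are countably many such words, so some ergodic component has both of these properties too. The image of this component in $I^\N$ is ergodic. By Birkhoff's theorem and Proposition~\ref{prop:exceptional}, almost every sequence $b=(w_m,o'_m,\xi'_m)_{m\in\N}$ for this component therefore satisfies:
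\begin{enumerate}[label=(\alph*)]
\item\label{it:a} every initial word of $b$ occurs infinitely often in $a$;
\item\label{it:b} $\frac1m\sum_{j<m}\xi'_j$ converges to a negative number;
\item\label{it:c} $w$ satisfies \eqref{eq:avoid} for all $o\in\mathbb{Q}^k$ and $R,\eta>0$.
\end{enumerate}
By invariance, we can choose $b$ so that all of its shifts satisfy \ref{it:a}--\ref{it:c}.

By \ref{it:a}, the non-blank entries of $(\xi'_m)$ occupy one residue class modulo $\ell$. After a shift, this is the class of $0$. By \ref{it:b}, the sums $S_j:=\xi'_0+\xi'_\ell+\dots+\xi'_{(j-1)\ell}$, with $S_0:=0$, tend to $-\infty$, so they attain a maximum at some $j_0$. After a further shift by $j_0\ell$, we have
\begin{equation}\label{eq:sums}
  S_j\leq0\quad\forall j\in\N,\qquad\lim_{j\to\infty}S_j/j<0.
\end{equation}

\emph{Step 2: a shrinking sequence of sets.}
Put $D:=\B(o'_0;\rho/2)$, $D_m:=T_{w|m}(D)$ and $y_m:=T_{w|m}(o'_0)$. If the word $b_0\dots b_m$ occurs in $a$ at position $n$, then $x_n\in D$, and hence
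\begin{equation}\label{eq:occurrence}
  x_{n+m}\in D_m\quad\text{and}\quad w_m=i_{n+m}\in\phi(x_{n+m}).
\end{equation}
We claim that
\begin{equation}\label{eq:shrink}
  D_{j\ell}\subseteq\B\bigl(y_{j\ell};\tfrac\rho2e^{S_j}\bigr)\quad\forall j\in\N.
\end{equation}
This is clear for $j=0$. Suppose that it holds for some $j$, and use \ref{it:a} to find a position $n$ at which $b_0\dots b_{j\ell+\ell-1}$ occurs. By \eqref{eq:sums}, \eqref{eq:occurrence} and the induction hypothesis, $\|x_{n+j\ell}-y_{j\ell}\|\leq\rho/2$. The map $T_{w_{j\ell}\dots w_{j\ell+\ell-1}}$ is $\exp(\xi'_{j\ell})$-Lipschitz on $\B(x_{n+j\ell};\rho)$, and this ball contains $\B(y_{j\ell};\rho/2)$. This gives \eqref{eq:shrink} for $j+1$.

The pieces are Lipschitz, so \eqref{eq:sums} and \eqref{eq:shrink} provide $\eta>0$ such that $D_m\subseteq\B(y_m;e^{-2\eta m})$ for all large $m$. Each $D_m$ contains a point of the orbit, by \ref{it:a} and \eqref{eq:occurrence}, so $(y_m)$ is bounded. By \ref{it:c}, there is thus an $m_1\geq1$ such that
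\begin{equation}\label{eq:margin}
  D_m\subseteq\B(y_m;e^{-2\eta m})\quad\text{and}\quad\B(y_m;e^{-\eta m})\cap\Delta=\emptyset\qquad\forall m\geq m_1.
\end{equation}
By \eqref{eq:constant}, the selector takes a single value on the larger of these two balls, and \eqref{eq:occurrence} identifies that value:
\begin{equation}\label{eq:forced}
  \phi(x)=\{w_m\}\qquad\forall x\in\B(y_m;e^{-\eta m}),\ \forall m\geq m_1.
\end{equation}

\emph{Step 3: periodicity.}
Suppose that $b|m_1$ occurs in $a$ at position $n$. Then $x_{n+m_1}\in D_{m_1}$. Induction on $m$, using \eqref{eq:margin} and \eqref{eq:forced}, shows that $i_{n+m}=w_m$ and $x_{n+m}\in D_m$ for all $m\in\N$. By \ref{it:a}, there are two such positions, say $n$ and $n+t$ with $t\geq1$. It follows that $w$ has period $t$ and that
$$\|x_{n+m+t}-x_{n+m}\|\leq2e^{-2\eta m}\quad\forall m\geq m_1.$$
Hence the limits $z_m:=\lim_{j\to\infty}x_{n+m+jt}$ exist. They satisfy $z_{m+t}=z_m$, $z_{m+1}=T_{w_m}(z_m)$ and $\|x_{n+m}-z_m\|=O(e^{-2\eta m})$. For large $m$ we then have $\|z_m-y_m\|\leq e^{-\eta m}$, so $\phi(z_m)=\{w_m\}$ by \eqref{eq:forced}. By periodicity, this holds for all $m$. Thus $(z_m,w_m)_{m\in\N}$ is a strong cycle, and the orbit converges linearly to a shift of it.
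\end{proof}

For contractions, Theorem~\ref{th:main} describes the whole dynamics. We call $T$ \emph{asymptotically periodic} if it has finitely many strong cycles and every orbit converges to one of them.

\begin{corollary}[Global convergence for unions of contractions]\label{cor:global}
Suppose that each $p\in P$ has a neighbourhood on which all pieces have a common Lipschitz constant $\lambda\in(0,1)$. Then the set of $p$ for which $T^p$ is asymptotically periodic is open and contains $P\setminus E$. For each such $p$, the convergence has rate $O(\lambda^n)$, uniformly over bounded sets of initial points.
\end{corollary}
\begin{proof}
Suppose that every orbit of $T^p$ converges to a strong cycle. By Theorem~\ref{th:main}, this is so whenever $p\notin E$. We derive all the assertions from this property. Let $U$ be a compact neighbourhood of $p$ on which the pieces are $\lambda$-Lipschitz, and let $D$ be any closed ball about the origin with radius greater than $\max_{i\in I,\,q\in U}\|T_i^q(0)\|/(1-\lambda)$. For $q\in U$, each piece maps $D$ into itself and every orbit enters $D$.

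For each strong cycle $z=(z_n,j_n)_{n\in\N}$ of $T^p$, choose $r(z)>0$ smaller than its distance from $\Delta_p$. If an orbit satisfies $\|x_n-z_n\|<r(z)$ for one $n$, then \eqref{eq:constant} and induction give
$$i_{n+m}=j_{n+m}\quad\text{and}\quad\|x_{n+m}-z_{n+m}\|\leq\lambda^mr(z)\qquad\forall m\in\N.$$
The orbits which start in $D$ form a compact subset of $(D\times I)^\N$. It is covered by the open sets $\{\|x_n-z_n\|<r(z)\}$ as $n$ and $z$ vary. A finite subcover gives the uniform rate, together with finitely many strong cycles which attract all orbits. Any strong cycle is itself an orbit in $D$, so it is one of these. The subcover also gives an $n_0$ such that $x_{n_0}\notin\Delta_p$ for every orbit starting in $D$.

It remains to prove openness. For $q\in U$, let $K_q$ be the compact set of all values of $x_{n_0}$ along orbits of $T^q$ starting in $D$. Then $K_q\cap\Delta_q=\emptyset$ for $q$ near $p$, since otherwise a limit of orbits would give a point of $K_p\cap\Delta_p$. Fix such a $q$ and let $0<r<\dist(K_q,\Delta_q)$. Every orbit of $T^q$ eventually stays in $K_q$, and from then on it contains two points $x_n$ and $x_{n+t}$, with $t\geq1$, at distance at most $r$. By \eqref{eq:constant} and induction, $i_{n+m}=i_{n+t+m}$ and $\|x_{n+m}-x_{n+t+m}\|\leq\lambda^mr$ for all $m$. The orbit therefore converges to a periodic orbit in $K_q$, which is a strong cycle. The first part of the proof now applies to $q$.
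\end{proof}

When the parameter moves only the selector, transversality needs no further assumption on the pieces, and $E$ is far smaller than a general null set. We write $\dim_H$ for Hausdorff dimension.

\begin{corollary}[Thresholds and translations]\label{cor:dimension}
Consider a family whose pieces do not depend on $p$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:threshold} Suppose that there are nonzero vectors $a_1,\dots,a_N\in\R^d$ and functions $g_1,\dots,g_N:X\to\R$, H\"older continuous on bounded sets, such that
$$\Delta_p\subseteq\bigcup_{j=1}^N\{x\in X:g_j(x)=\langle a_j,p\rangle\}\quad\forall p\in P.$$
Then $\dim_HE\leq d-1$.
\item\label{it:translate} Suppose that $P=X$ and $\phi_p(x)=\phi(x-p)$, where every bounded subset of the switching set of $\phi$ has upper box dimension at most $\beta\in[0,k)$. Then $\dim_HE\leq\beta$.
\end{enumerate}
If the pieces are contractions, then in either case $T^p$ is asymptotically periodic outside a relatively closed subset of $P$ which obeys the same dimension bound. In particular, it is so on an open dense set of full Lebesgue measure.
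\end{corollary}
\begin{proof}
We use Frostman's lemma \cite[Theorem~8.8]{Mattila}: if $0<\sigma<\dim_HE$, then there is a nonzero finite measure $\nu$, with compact support in $E$, such that $\nu(\B(p;\delta))\leq\delta^\sigma$ for all $p$ and $\delta>0$. By Proposition~\ref{prop:exceptional}\ref{it:null}, such a measure cannot be transversal. It therefore suffices to show that it would be transversal if $\sigma$ exceeded the asserted bound. Fix $R>0$ and $\epsilon\in(0,1]$. The point $y:=T_u(o)$ is independent of $p$, and we may suppose that $\|y\|\leq R$. The implied constants below do not depend on $y$ or $\epsilon$.

\ref{it:threshold}:~Let $\theta>0$ be a common H\"older exponent of the $g_j$ on $\B(0;R+1)$. If $\dist(y,\Delta_p)\leq\epsilon$, then $|g_j(y)-\langle a_j,p\rangle|=O(\epsilon^\theta)$ for some $j$. The part of this slab which lies in the support of $\nu$ is covered by $O(\epsilon^{-\theta(d-1)})$ balls of radius $\epsilon^\theta$. Thus $\nu(H(u,o,R,\epsilon))=O(\epsilon^{\theta(\sigma-d+1)})$, and $\nu$ is transversal if $\sigma>d-1$.

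\ref{it:translate}:~Let $\beta<\beta'<\sigma$. If $p$ is in the support of $\nu$ and $\dist(y,\Delta+p)\leq\epsilon$, then $p$ lies within $\epsilon$ of $y-\Delta'$, where $\Delta'$ is a bounded subset of $\Delta$ depending only on $R$ and $\nu$. These parameters are covered by $O(\epsilon^{-\beta'})$ balls of radius $2\epsilon$. Thus $\nu(H(u,o,R,\epsilon))=O(\epsilon^{\sigma-\beta'})$.

The final assertions follow from Corollary~\ref{cor:global}.
\end{proof}

Case~\ref{it:threshold} includes every selector $\phi_p(x)=\argmin_{i\in I}\{h_i(x)+p_i\}$ with locally Lipschitz functions $h_i$. When there is a single threshold parameter, the exceptional set has dimension zero. It can nevertheless be uncountable, as the contracted rotations of an interval show \cite{LauNog}.

\begin{remark}[Necessity of contraction]\label{re:contraction}
Theorem~\ref{th:main} does not extend to all bounded orbits of union paracontracting operators. On $\R$, let
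$$T_1(x)=\max\{x-1,-3\},\qquad T_2(x)=\min\{x+\sqrt2,3\},$$
with $T_1$ active for $x\geq p$ and $T_2$ active for $x\leq p$. Each piece is firmly nonexpansive and has a fixed point. For every $p\in(-1,1)$, the interval $[p-1,p+\sqrt2]$ is invariant, and each step inside it adds either $-1$ or $\sqrt2$. This interval therefore contains no periodic orbit.
\end{remark}

\begin{remark}[Continuity of the switching functions is not enough]
Let $T_0(x)=x/3$ and $T_1(x)=(x+2)/3$. For $p\in(0,1)$ and $\theta\in\R$, put
$$w_n:=\lfloor(n+1)p+\theta\rfloor-\lfloor np+\theta\rfloor\in\{0,1\},\qquad x(p,\theta):=\sum_{j\geq1}2w_{-j}3^{-j}.$$
The sum of $m$ consecutive digits $w_n$ is within $1$ of $mp$. If $|x(p,\theta)-x(p',\theta')|<3^{-m}$, then these two points share their first $m$ digits, so $|p-p'|\leq2/m$. Hence $g(x(p,\theta)):=p$ is well defined and uniformly continuous, and it extends to a continuous function on $\R$. Let $T_0$ be active where $g\leq p$ and $T_1$ where $g\geq p$. Then $x_n:=x(p,np)$ is an orbit. For every irrational $p$, its leading digits are not eventually periodic, so it does not converge to a cycle. Thus ``H\"older continuous'' cannot be replaced by ``continuous'' in Corollary~\ref{cor:dimension}\ref{it:threshold}.
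\end{remark}

\begin{remark}[Earlier work on piecewise contractions]
Single-valued selections of unions of contractions are known in dynamics as \emph{piecewise contractions}. On an interval, their generic asymptotic periodicity was established by Br\'emont \cite{Bremont} and by Nogueira, Pires and Rosales \cite{NPR14,NPR18}. In higher dimensions, Bruin and Deane \cite{BruDea} treated similarities of the plane. Topological genericity was proved by Catsigeras and Budelli \cite{CatBud} under a separation property, and by Jain and Liverani \cite{JaiLiv} for injective pieces.

The closest result is that of Gaiv\~ao and Pires \cite{GaiPir}. Their criterion for periodicity at almost every parameter concerns locally bi-Lipschitz pieces. It combines a transversality hypothesis, similar in spirit to Definition~\ref{def:transversal}, with the vanishing of a multiplicity entropy, and they apply it to affine pieces on generic polyhedral partitions. An entropy hypothesis serves to limit the number of index sequences. It is not automatic, since a piecewise affine contraction can have positive entropy \cite{KruRyp}.

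Corollary~\ref{cor:global} requires neither injectivity nor an entropy hypothesis, and Theorem~\ref{th:main} also permits pieces which expand. The reason is that index sequences are weighted by $\pi$ and are never counted. A related use of a countable family of measures, to obtain one exceptional set for all ergodic measures, appears in the projection theorems of B\'ar\'any, Simon and \'Spiewak \cite{BSS}.
\end{remark}

\begin{remark}[Douglas--Rachford splitting over a finite set]
Let $A\subseteq X$ be finite and nonempty, let $f$ be convex with $L$-Lipschitz gradient, and let $\gamma>0$. The Douglas--Rachford method for minimising $f+\langle p,\cdot\rangle$ over $A$ is
$$x_n=\prox_{\gamma f}(z_n-\gamma p),\qquad a_n\in P_A(2x_n-z_n),\qquad z_{n+1}=z_n+a_n-x_n,$$
where $P_A$ is the nearest point projector. In the variable $y=z-\gamma p$, it has the form \eqref{eq:T} with
$$T_a(y)=y-\prox_{\gamma f}(y)+a\quad(a\in A),\qquad\phi_p(y)=P_A(2\prox_{\gamma f}(y)-y-\gamma p).$$
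Since $\Id-\prox_{\gamma f}=\gamma\nabla f\circ\prox_{\gamma f}$ and $\nabla f$ is $1/L$-cocoercive, each piece is Lipschitz with constant $\gamma L/(1+\gamma L)<1$. A tie between distinct $a,a'\in A$ implies that
$$\langle2\prox_{\gamma f}(y)-y,a-a'\rangle-\tfrac12(\|a\|^2-\|a'\|^2)=\langle\gamma(a-a'),p\rangle.$$
So Corollary~\ref{cor:dimension}\ref{it:threshold} applies. For each step size, however large, the method is asymptotically periodic for all $p$ outside a closed set of Hausdorff dimension at most $k-1$. By comparison, the merit function analysis of \cite{LiPong} yields stationary points but requires $\gamma$ to be small.
\end{remark}

\section{An Application: Hard thresholding with long steps}

We now return to the forward-backward algorithm studied in \cite[\S3]{Tam}. Let $f:X\to\R$ be convex with $L$-Lipschitz gradient, let $\gamma\in(0,2/L)$, and put $Q:=\Id-\gamma\nabla f$. For $J\subseteq\{1,\dots,k\}$, let $A_J$ be the subspace of vectors supported in $J$ and let $P_J$ be its orthogonal projector. We write $\|x\|_0$ for the number of nonzero entries of $x$. The pieces in this section are the maps $P_J\circ Q$. Unless $J=\{1,\dots,k\}$, their ranges lie in proper subspaces, so it is essential that our results allow pieces which are not injective.

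\begin{proposition}[Contracting pieces]\label{prop:pieces}
Each map $P_J\circ Q$ is nonexpansive. Suppose that $U\subseteq X$ is open and convex and that, for some $\mu\in(0,L]$,
$$\langle\nabla f(x+v)-\nabla f(x),v\rangle\geq\mu\|v\|^2\quad\text{whenever }v\in A_J\text{ and }x,x+v\in U.$$
Then $P_J\circ Q$ is Lipschitz on $U$ with constant $\sqrt{1-\gamma(2-\gamma L)\mu}<1$.
\end{proposition}
\begin{proof}
At almost every point, $\nabla f$ has a symmetric derivative $G$ with $0\preceq G\preceq L\Id$. Consequently,
$$\|(\Id-\gamma G)v\|^2\leq\|v\|^2-\gamma(2-\gamma L)\langle Gv,v\rangle\quad\forall v\in X.$$
The derivative of $P_J\circ Q$ is $P_J(\Id-\gamma G)$, which has the same norm as its transpose $(\Id-\gamma G)P_J$. This norm is at most one. At points of $U$ we have $\langle Gv,v\rangle\geq\mu\|v\|^2$ for $v\in A_J$, so there the norm is at most the stated constant. Finally, the Lipschitz constant of a Lipschitz map on an open convex set is the essential supremum of the norm of its derivative.
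\end{proof}

For a general function $f$, we take the costs of using the individual variables as parameters. Given $s\in\{1,\dots,k\}$ and weights $c\in(0,\infty)^k$, which may be arbitrarily small, consider
\begin{equation}\label{eq:weighted}
  \min_{x\in X}\Bigl\{f(x)+\sum_{j:\,x_j\neq0}c_j\ :\ \|x\|_0\leq s\Bigr\}.
\end{equation}
Minimising first over each subspace $A_J$ in the backward step shows that the forward-backward iteration for \eqref{eq:weighted} is
\begin{equation}\label{eq:fb}
  x_{n+1}=P_{J_n}(Q(x_n)),\qquad J_n\in\phi_c(x_n):=\argmax_{|J|\leq s}\sum_{j\in J}\bigl(Q(x_n)_j^2-2\gamma c_j\bigr).
\end{equation}

\begin{corollary}[Generic weights]\label{cor:weights}
Let $f$ be convex with $L$-Lipschitz gradient and let $\gamma\in(0,2/L)$. For all $c\in(0,\infty)^k$ outside a set of Hausdorff dimension at most $k-1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{it:rsc} Suppose that, for some $\mu>0$, we have $\langle\nabla f(x+v)-\nabla f(x),v\rangle\geq\mu\|v\|^2$ for all $x,v\in X$ with $\|v\|_0\leq s$. Then the operator defined by \eqref{eq:fb} is asymptotically periodic.
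\item\label{it:frequent} Suppose that $f$ is twice continuously differentiable, and let $(x_n,J_n)_{n\in\N}$ be a bounded orbit. If, for some $\mu>0$, the set of $n$ such that $\langle\nabla^2f(x_n)v,v\rangle\geq\mu\|v\|^2$ for all $v\in A_{J_n}$ has positive upper density, then the orbit converges linearly to a strong cycle.
\end{enumerate}
For the problem of minimising $f+c\|\cdot\|_0$, in which $s=k$ and all weights equal one number $c>0$, the same statements hold for all $c$ outside a set of Hausdorff dimension zero.
\end{corollary}
\begin{proof}
The pieces do not depend on $c$. The map $(x,c)\mapsto\phi_c(x)$ has closed graph, because it selects the largest of finitely many continuous functions. A tie between $J\neq J'$ implies that
$$\sum_{j\in J}Q(x)_j^2-\sum_{j\in J'}Q(x)_j^2=\langle2\gamma(\mathbf 1_J-\mathbf 1_{J'}),c\rangle,$$
where $\mathbf 1_J$ is the indicator vector of $J$. Hence Corollary~\ref{cor:dimension}\ref{it:threshold} applies with $d=k$. If $s=k$ and the weights are equal, then a tie implies that $Q(x)_j^2=2\gamma c$ for some $j$, so it applies with $d=1$.

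We may assume that $\mu\leq L$. In case~\ref{it:rsc}, all pieces are contractions by Proposition~\ref{prop:pieces}, and Corollary~\ref{cor:global} gives the result. In case~\ref{it:frequent}, the Hessian is uniformly continuous on bounded sets. Hence there is a $\rho>0$ such that, at each of the times in question, the Hessian inequality holds with $\mu/2$ throughout $\B(x_n;2\rho)$. By Proposition~\ref{prop:pieces}, the orbit contracts on average, and Theorem~\ref{th:main} applies.
\end{proof}

For least squares, the weights can be dispensed with, because the data can serve as parameters. The pieces then move together with the selector. To verify transversality, we use the following standard form of the sublevel set estimate for analytic functions.

\begin{proposition}[Uniform sublevel estimate]\label{prop:sublevel}
Let $U\subseteq\mathbb{C}^d$ be open and connected, let $p^*\in U$, and let $K\subseteq U\cap\R^d$ be compact. Let $\mathcal F$ be a uniformly bounded set of holomorphic functions on $U$ which are real on $U\cap\R^d$ and satisfy $|F(p^*)|\geq1/2$. Then there are $C,\alpha>0$ such that, for all $F\in\mathcal F$ and $\epsilon>0$, the set $\{p\in K:|F(p)|\leq\epsilon\}$ has Lebesgue measure at most $C\epsilon^\alpha$.
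\end{proposition}
\begin{proof}
By Montel's theorem, the closure $\overline{\mathcal F}$ for locally uniform convergence is compact. It does not contain the zero function. Given $F_0\in\overline{\mathcal F}$ and $p_0\in K$, there are therefore a unit vector $v\in\R^d$ and an integer $n\geq0$ with $\partial_v^nF_0(p_0)\neq0$. For some $\delta>0$, we then have $|\partial_v^nF|\geq\delta$ on a fixed real ball about $p_0$, for all $F$ in a neighbourhood of $F_0$.

If $n=0$, then the sublevel set misses this ball whenever $\epsilon<\delta$. If $n\geq1$, we use the following fact \cite[\S2]{CCW}: a smooth real function $h$ with $|h^{(n)}|\geq\delta$ on an interval satisfies $|h|\leq\epsilon$ on a subset of length at most $C_n(\epsilon/\delta)^{1/n}$. Applied on the lines parallel to $v$, it bounds the measure of the sublevel set within the ball by $O(\epsilon^{1/n})$. Finitely many of these neighbourhoods cover $\overline{\mathcal F}\times K$. This proves the estimate for $\epsilon\leq1$, and for $\epsilon>1$ it suffices to enlarge $C$.
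\end{proof}

Let $M\in\R^{r\times k}$ and $b\in\R^r$, and take $f(x)=\frac12\|Mx-b\|^2$, so that $L=\|M\|^2$ and $Q(x)=x-\gamma M^\top(Mx-b)$. \emph{Iterative hard thresholding} for the problem $\min\{f(x):\|x\|_0\leq s\}$ is
\begin{equation}\label{eq:iht}
  x_{n+1}=P_{J_n}(Q(x_n)),\qquad J_n\in\argmax_{|J|=s}\sum_{j\in J}Q(x_n)_j^2.
\end{equation}

\begin{theorem}[Iterative hard thresholding with generic data]\label{th:iht}
Let $1\leq s<\min\{r,k\}$ and $\gamma>0$. Then the set $\{(M,b)\in\R^{r\times k}\times\R^r:\gamma\|M\|^2<2\}$ has an open subset of full Lebesgue measure on which the operator defined by \eqref{eq:iht} is asymptotically periodic. For such data, the iterates converge linearly to one of finitely many strong cycles, whatever the initial point and however ties are broken.
\end{theorem}
\begin{proof}
Let $P$ be the set of $p=(M,b)$ such that $\gamma\|M\|^2<2$ and every $s$ columns of $M$ are linearly independent. It is obtained from an open convex set by removing finitely many algebraic sets of codimension $r-s+1\geq2$. Hence $P$ is open, connected and of full measure in that convex set. On $P$, the iteration \eqref{eq:iht} defines a family. Its pieces are affine in $x$ and polynomial in $p$. By Proposition~\ref{prop:pieces}, their linear parts $P_J(\Id-\gamma M^\top M)$ have norm less than one. In view of Proposition~\ref{prop:exceptional}\ref{it:null} and Corollary~\ref{cor:global}, it is enough to show that Lebesgue measure on an arbitrary compact set $K\subseteq P$ is transversal.

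Write $Q_p$ to display the dependence of $Q$ on the data. If $x\in\Delta_p$, then one of the polynomials
$$g_{jl}(x,p):=Q_p(x)_j^2-Q_p(x)_l^2\qquad(j\neq l)$$
vanishes at $(x,p)$. Fix $o\in X$ and $R>0$, and put $F_{u,jl}(p):=g_{jl}(T_u^p(o),p)$. There is a constant $C_1$, independent of the word $u$ and of $\epsilon\in(0,1]$, such that
\begin{equation}\label{eq:sublevel}
  K\cap H(u,o,R,\epsilon)\subseteq\bigcup_{j\neq l}\{p\in K:|F_{u,jl}(p)|\leq C_1\epsilon\}.
\end{equation}

Fix $j\neq l$. We construct a parameter $p^*\in P$ at which $F_{u,jl}$ is bounded away from zero for all long words. Let the $j$th column of $M$ be $\gamma^{-1/2}$ times a unit vector, and let $b$ equal this column. Choose the other columns to be small, orthogonal to $b$, and such that any $s$ of them are independent. This is possible because $r-1\geq s$. The resulting $p^*$ has $\gamma\|M\|^2=1$ and lies in $P$. Moreover, $Q_{p^*}(x)_j=1$ for all $x$, while each piece acts on the remaining $k-1$ coordinates as a linear contraction which does not involve $x_j$. Those coordinates of $T_u^{p^*}(o)$, and hence of $Q_{p^*}(T_u^{p^*}(o))$, tend to zero uniformly as the length of $u$ increases. Thus $F_{u,jl}(p^*)\geq1/2$ for all sufficiently long words $u$.

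Choose a compact connected set $K'\subseteq P$ containing $K$ and $p^*$. By continuity, $K'$ has a bounded connected open neighbourhood $U$ in the complexified parameter space on which the linear parts of all pieces have norm at most some $\lambda<1$. The translation parts are bounded on $U$. Summing a geometric series shows that $T_u^p(o)$ is bounded uniformly over $p\in U$ and all words $u$. The real polynomials $F_{u,jl}$ are therefore uniformly bounded on $U$, and Proposition~\ref{prop:sublevel} applies to those with $u$ sufficiently long. There are finitely many pairs $(j,l)$, so \eqref{eq:sublevel} gives the required transversality.
\end{proof}

\begin{remark}[When the cycles are fixed points]\label{re:cycles}
If $\gamma\leq1/L$, then every strong cycle of \eqref{eq:iht} is a fixed point. Indeed, let $x$ and $x^+\neq x$ be consecutive points of such a cycle. Then $x^+$ is the unique nearest $s$-sparse vector to $Q(x)$, so $\|x^+-Q(x)\|<\|x-Q(x)\|$. Expanding this inequality gives
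$$f(x^+)\leq f(x)+\langle\nabla f(x),x^+-x\rangle+\tfrac1{2\gamma}\|x^+-x\|^2<f(x),$$
and $f$ cannot decrease all the way around a cycle.

For longer steps, cycles of higher period are unavoidable. Take $k=r=2$, $s=1$, $M=\Id$, $b=(1,1)$ and any $\gamma\in(1,2)$. The two pieces have the fixed points $(1,0)$ and $(0,1)$. Since $Q(1,0)=(1,\gamma)$ and $Q(0,1)=(\gamma,1)$, neither piece is active at its own fixed point. This persists under small changes of the data. Hence there is an open set of problems for which \eqref{eq:iht} has no fixed point at all, and Theorem~\ref{th:iht} describes every orbit for almost all of them.
\end{remark}

\begin{remark}[Descent methods and restricted isometry]
Global convergence of hard thresholding without restricted isometry assumptions is usually derived from the decrease of the objective, with $\gamma<1/L$; see \cite{BluDav,ABS} and, for general unions of operators possessing a Lyapunov function, \cite{AlcLee}. Remark~\ref{re:cycles} shows that no such argument can cover the whole range $\gamma<2/L$. The results of \cite{Tam,DaoTam} do cover that range, but only near strong fixed points. Corollary~\ref{cor:weights}\ref{it:rsc} and Theorem~\ref{th:iht} cover it from all initial points, for generic parameters and with no bound on any restricted condition number. They do not bound the period of the limit or the time needed to approach it, and they make no claim about its accuracy as an estimate of a sparse signal.
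\end{remark}

\begin{thebibliography}{99}
\bibitem{AlcLee} J.H. Alcantara and C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. arXiv:2202.10052.
\bibitem{ABS} H. Attouch, J. Bolte and B.F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{BSS} B. B\'ar\'any, K. Simon and A. \'Spiewak. Universal projection theorems with applications to multifractal analysis and the dimension of every ergodic measure on self-conformal sets simultaneously. arXiv preprint, 2024.
\bibitem{BauNoll} H.H. Bauschke and D. Noll. On the local convergence of the Douglas--Rachford algorithm. \emph{Arch. Math.} 102 (2014), 589--600.
\bibitem{BluDav} T. Blumensath and M.E. Davies. Iterative thresholding for sparse approximations. \emph{J. Fourier Anal. Appl.} 14 (2008), 629--654.
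\bibitem{Bremont} J. Br\'emont. Dynamics of injective quasi-contractions. \emph{Ergodic Theory Dynam. Systems} 26 (2006), 19--44.
\bibitem{BruDea} H. Bruin and J.H.B. Deane. Piecewise contractions are asymptotically periodic. \emph{Proc. Amer. Math. Soc.} 137 (2009), 1389--1395.
\bibitem{CCW} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12 (1999), 981--1015.
\bibitem{CatBud} E. Catsigeras and R. Budelli. Topological dynamics of generic piecewise continuous contractive maps in $n$ dimensions. \emph{Int. J. Pure Appl. Math.} 68 (2011), 61--83.
\bibitem{DaoTam} M.N. Dao and M.K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. \emph{J. Optim. Theory Appl.} 181 (2019), 61--94.
\bibitem{GaiPir} J.P. Gaiv\~ao and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv preprint, 2024.
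\bibitem{JaiLiv} S. Jain and C. Liverani. Piecewise contractions. \emph{Ergodic Theory Dynam. Systems} 45 (2025).
\bibitem{KruRyp} B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. \emph{Discrete Contin. Dyn. Syst.} 16 (2006), 393--394.
\bibitem{LauNog} M. Laurent and A. Nogueira. Rotation number of contracted rotations. \emph{J. Mod. Dyn.} 12 (2018), 175--191.
\bibitem{LiPong} G. Li and T.K. Pong. Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. \emph{Math. Program.} 159 (2016), 371--401.
\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{NPR14} A. Nogueira, B. Pires and R.A. Rosales. Asymptotically periodic piecewise contractions of the interval. \emph{Nonlinearity} 27 (2014), 1603--1610.
\bibitem{NPR18} A. Nogueira, B. Pires and R.A. Rosales. Topological dynamics of piecewise $\lambda$-affine maps. \emph{Ergodic Theory Dynam. Systems} 38 (2018), 1876--1893.
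\bibitem{Ryabko} B.Ya. Ryabko. Prediction of random sequences and universal coding. \emph{Probl. Inf. Transm.} 24 (1988), 87--96.
\bibitem{Shields} P.C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.
\bibitem{Tam} M.K. Tam. Algorithms based on unions of nonexpansive maps. \emph{Optim. Lett.} 12 (2018), 1019--1027.
\end{thebibliography}

\end{document}
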